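# A randomized projected fixed-point method for large and sparse horizontal linear complementarity problems with column diagonally dominant matrices

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the horizontal linear complementarity problem for two column diagonally dominant matrices of order $n$ with positive diagonals and $m$ nonzero entries. Its conditioning is measured by a parameter $\kappa$, which for strictly dominant matrices may be taken as the reciprocal of the relative margin of dominance. The known bound for projected splitting methods is about $m\kappa$ operations per digit of accuracy. Given $\kappa$ with $2\le\kappa\le n^3$, we solve the problem in $\tilde O\big(m+(m^2n\kappa^2)^{1/3}\big)$ expected operations per digit. This is at most $\tilde O(m\kappa^{2/3})$, and it is nearly linear when $\kappa^2\le m/n$. No symmetry, sign pattern or sparsity structure is assumed. Each iteration combines two simulations of random walks, a linear system and a projected fixed-point step. Two examples illustrate the bounds.

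**Keywords** Horizontal linear complementarity problem · Projected fixed-point method · Diagonal dominance · Random walk · Complexity

## 1 Introduction

Given $A,B\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the horizontal linear complementarity problem HLCP$(A,B,q)$ asks for $x,y\in\mathbb R^n$ with

$$By-Ax=q,\qquad x^Ty=0,\qquad x,y\ge 0. \tag{1}$$

The case $B=I$ is the linear complementarity problem (LCP) [6]. Problem (1) arises in piecewise-linear networks [8] and in lubrication with cavitation [10]. It is uniquely solvable for every $q$ exactly when the pair has the column $\mathcal W$-property [20].

For large and sparse matrices, Mezzadri and Galligani introduced projected splitting methods [16] and modulus-based methods [17]. Kumar, Deepmala and Das [13] proposed projected fixed-point methods with two diagonal parameter matrices, with the aim of lowering the number of iterations. For column diagonally dominant matrices, the contraction argument behind such methods gives about $m\kappa$ operations per digit. Here $m$ is the number of nonzero entries and $\kappa$ is the parameter of Definition 2.1. For the Gauss–Seidel type method of [13], no choice of the parameter matrices improves this in the worst case (Example 2).

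If both matrices are also Z-matrices, pivoting in the manner of [8, 18] needs at most $n$ steps. Each step requires a linear system, which gives a bound of about $mn$ even with a nearly linear time solver. Faster algorithms are known for the LCP with a symmetric Laplacian or a symmetric M-matrix [4, 21]. They rely on a convex objective, which (1) does not provide. The interior point bounds of [15] need order $\sqrt n$ linear systems, times a factor that grows with the handicap. The recent algorithms [22, 23] for general $\ell_1$-contractions aim at polynomial time, and not at the cost for sparse matrices.

It is natural to ask whether the factor $\kappa$ is inherent in the problem or only in the methods. We show that it is not inherent. For a column diagonally dominant pair with positive diagonals and a given parameter $2\le\kappa\le n^3$, a relative residual $\varepsilon$ can be reached in

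$$\tilde O\Big(\big(m+(m^2n\kappa^2)^{1/3}\big)\log(1/\varepsilon)\Big)$$

expected operations (Theorem 3.4). We know of no earlier bound that improves polynomially on both $m\kappa$ and $mn$ for arbitrary sparsity patterns.

The method moves the iterate monotonically, so that within one phase each component changes sign at most once. One simulation locates the components that may change sign in the next step. A second, independent simulation determines only these components, and a linear system determines all the others. The sampling error is then paid for by sign changes, of which there are at most $n$ per phase.

Several ingredients are known. We use the solver of [1, 5], the doubling of [11] to remove signs, and the least action principle for particle systems [3, 7]. Alternating sampling with exact residuals goes back to Halton [12], and one-sided confidence bounds that preserve monotonicity appear in [19]. Random walks that locate a few important coordinates are used in [9] for maximum flow.

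Sect. 2 contains notation, definitions and lemmas. Sect. 3 presents the methods and their analysis. Sect. 4 gives two examples, and Sect. 5 concludes.

## 2 Preliminaries

Inequalities and absolute values are taken entrywise. We write $s_+=\max\{s,0\}$ and $s_-=\max\{-s,0\}$, and use the same notation for matrices. The symbol $\|\cdot\|$ denotes the 1-norm and the induced matrix norm. The vector of ones is $e$, the $i$th column of $P$ is $P_i$, and the diagonal part of $A$ is $D_A$.

The number of nonzero entries of $A$ and $B$ together is $m\ge n$. The notation $\tilde O$ hides powers of $\log n$. We count arithmetic operations on real numbers, comparisons, roundings and uniform random samples.

For $A,B$ with positive diagonals, put

$$\phi_1=D_A^{-1},\qquad \phi_2=D_B^{-1},\qquad P=I-A\phi_1,\qquad Q=I-B\phi_2 .$$

**Definition 2.1** The pair $(A,B)$ is *$\kappa$-dominant* if there is a vector $t$ with $e\le t\le\kappa e$ such that

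$$\|P\|\le1,\qquad \|Q\|\le 1,\qquad |P|^Tt\le t-e,\qquad |Q|^Tt\le t-e. \tag{2}$$

The first two conditions say that $A$ and $B$ are column diagonally dominant. If $\|P\|,\|Q\|\le1-\delta$ with $\delta>0$, then $t=e/\delta$ shows that the pair is $(1/\delta)$-dominant. The definition also admits weak dominance (Example 1). The methods use $\kappa$ but not $t$.

**Definition 2.2** Let $w\ge0$ and $\|w\|\le1$. A *draw from $w$* is the index $i$ with probability $w_i$, and is a *loss* with probability $1-\|w\|$.

**Lemma 2.1** ([1, Theorem 2], with the solver of [5]) *Let $H\ge0$ have at most $m$ nonzero entries, where $m\ge n$, and let $\|H\|\le1-1/\tau$. Given $b\in\mathbb R^n$ and $0<\xi\le1/2$, a randomized algorithm uses $m\log^{O(1)}(n\tau/\xi)$ operations and, with probability at least $3/4$, returns $\hat p$ with $\|b-(I-H)\hat p\|\le\xi\|b\|$.*

**Lemma 2.2** *The following standard inequalities hold.*

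*(a) (Ville) A nonnegative supermartingale with initial value $1$ ever exceeds $\exp(L)$ with probability at most $\exp(-L)$.*

*(b) (Chernoff) A sum of independent $0$–$1$ variables with mean at least $\mu$ is less than $\mu/2$ with probability at most $\exp(-\mu/8)$.*

## 3 Main results

We use the fixed-point formulation of [13], with residual

$$R(s)=Ps_+-Qs_--q-s .$$

For $x=\phi_1s_+$ and $y=\phi_2s_-$ we have $x,y\ge0$, $x^Ty=0$ and $By-Ax-q=R(s)$. Every complementary pair $x,y\ge 0$ has this form. Thus (1) is equivalent to $R(s)=0$.

**Theorem 3.1** *Suppose $P,Q$ satisfy (2). Then $R$ has a unique zero $s^*$, and for all $s,s'$,*

$$\tfrac12\|R(s)-R(s')\|\le\|s-s'\|\le\kappa\|R(s)-R(s')\|. \tag{3}$$

*Proof* We have $R(s)-R(s')=(W-I)(s-s')$, where each $W_i$ is a convex combination of $P_i$ and $Q_i$. Hence $\|W\|\le1$, which gives the left inequality. Also $|W|^Tt\le t-e$, so

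$$t^T|R(s)-R(s')|\ge (t-|W|^Tt)^T|s-s'|\ge\|s-s'\|,$$

which gives the right inequality. Since $t-e\le(1-1/\kappa)t$, the map $s\mapsto s+R(s)$ is a contraction with factor $1-1/\kappa$ in the norm $t^T|s|$. ∎

Iterating this contraction is the projected Jacobi method. It reaches a relative residual $\varepsilon$ in $O(m\kappa\log(\kappa/\varepsilon))$ operations. The next lemma allows us to assume $P,Q\ge0$.

**Lemma 3.1** *Suppose $P,Q$ satisfy (2), and let $\bar R$ be the residual of order $2n$ formed with*

$$\bar P=\begin{pmatrix}P_+&Q_-\\P_-&Q_+\end{pmatrix},\qquad \bar Q=\begin{pmatrix}Q_+&P_-\\Q_-&P_+\end{pmatrix},\qquad \bar q=\begin{pmatrix}q\\-q\end{pmatrix}.$$

*Then $\bar P,\bar Q\ge0$ satisfy (2) with the same $\kappa$, and $\|R(s)\|\le2\kappa\|\bar R(s,s')\|$ for all $s,s'\in\mathbb R^n$.*

*Proof* Condition (2) holds with the vector $(t,t)$. Substitution gives $\bar R(s,-s)=(R(s),-R(s))$, so the zero of $\bar R$ is $(s^*,-s^*)$. Applying (3) to $R$ and then to $\bar R$ gives $\|R(s)\|\le2\|s-s^*\|\le2\kappa\|\bar R(s,s')\|$. ∎

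Each step of our method solves an auxiliary equation approximately. To describe it, fix integers $\tau\ge2$ and $N\ge1$, and put

$$\gamma=1-\frac1\tau,\quad L=\lceil\ln(20n)\rceil,\quad \eta=\frac1{100\tau},\quad \sigma=\frac L\eta,\quad\beta=2000\sigma,\quad \ell(\xi)=(1-\eta)\xi-\sigma .$$

**Definition 3.1** A *damped map* is a map $F(v)=\sum_iF_i(v_i)$, $v\ge0$, with the following properties.

(a) Each $F_i:[0,\infty)\to\mathbb R^n$ is nondecreasing and $\|F_i(\xi)-F_i(\xi')\|\le\gamma|\xi-\xi'|$.

(b) There is $d_i$, an integer at least $\beta$ or $\infty$, such that $F_i(\xi)=\xi a_i$ for $0\le\xi\le d_i$, where $\|a_i\|\le\gamma(1-\beta/d_i)$.

The auxiliary equation is $v=r+F(v)$, where $r\ge0$ and $\|r\|\le N$.

**Lemma 3.2** *If $0\le v\le p\le r+F(v)$, then $\|p\|\le\tau N$ and $\sum_i\min\{v_i/d_i,1\}\le2N/\beta$.*

*Proof* By Definition 3.1, $\|F_i(v_i)\|\le\gamma(v_i-\beta\min\{v_i/d_i,1\})$. Therefore $\|p\|\le N+\gamma\|p\|-\gamma\beta\sum_i\min\{v_i/d_i,1\}$. Both bounds follow, since $\gamma\ge1/2$. ∎

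For finite $d_i$, define

$$\mu_i=\lceil d_i/8\rceil,\qquad\theta_i=\frac{\mu_i+\sigma}{1-\eta},\qquad\alpha_i=\frac{\mu_i}{\theta_i}.$$

Then $\ell(\theta_i)=\mu_i$ and $\theta_i\le d_i/4$, so $3\theta_i+\sigma\le d_i$. For $d_i=\infty$, put $\mu_i=\theta_i=\infty$ and $\alpha_i=1$.

**Definition 3.2** Let $D$ be a set of indices with finite $d_i$. An *excursion from $w$* sends a particle to a draw from $w$. Whenever the particle arrives at some $i\notin D$, it is sent on to a draw from $\alpha_ia_i$. The excursion ends when the particle is lost or arrives in $D$.

The *excursion process on $D$* begins with $N$ excursions from $r/N$. It counts the arrivals $X_i$ at every index and the releases $z_i$ at every $i\in D$, with $z=0$ initially. A *release* at $i$ increases $z_i$ by one and then runs an excursion from $F_i(z_i)-F_i(z_i-1)$. Releases are made one at a time, in a fixed order of priority, for as long as a given rule permits one. The rule depends on $(i,z_i,X_i)$ and may permit a release only if $z_i<X_i$.

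A release can be viewed as sending on a particle that is waiting at $i$. After its initial draw, a particle is lost with probability at least $1/\tau$ at each draw. So the process makes at most $(\tau+1)N$ draws on average.

For $z\ge0$, let $p^D(z)$ be the solution of the linear system

$$p=r+\sum_{i\in D}F_i(z_i)+\sum_{i\notin D}\alpha_ip_ia_i. \tag{4}$$

Its matrix is $I-H$ with $H\ge0$ and $\|H\|\le\gamma$. Thus $p^D(z)$ is nonnegative and nondecreasing in $z$.

**Method 3.1** The input is a damped map $F$, a vector $r\ge0$ with $\|r\|\le N$, and a tolerance $0<\zeta\le N/32$.

**Step 1:** Make $N$ draws from $r/N$ and place a particle at each index drawn. Move particles one at a time until all are lost, sending the $j$th particle that leaves $i$ to a draw from $F_i(j)-F_i(j-1)$.

**Step 2:** Let $C$ be the set of indices $i$ that were left by at least $\mu_i$ particles.

**Step 3:** With new random numbers, run the excursion process on $C$, permitting a release at $i$ when $z_i+1\le\ell(\ell(X_i))$.

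**Step 4:** For $D=C$ and the final $z$, compute an approximate solution $\hat p$ of (4) by Lemma 2.1, with accuracy $\zeta/(2\tau^2N)$. Return $v$, where $v_i=z_i$ for $i\in C$ and $v_i=\alpha_i(\hat p_i)_+$ for $i\notin C$.

Step 1 also makes at most $(\tau+1)N$ draws on average. We first compare the counts of an excursion process with the solution of (4).

**Lemma 3.3** *Fix $D$ and a rule. With probability at least $1-2n\exp(-L)$, the following hold after the first $N$ excursions and after every later one, with $p=p^D(z)$:*

$$X_i\ge\ell(p_i)\ \text{ and }\ p_i\ge\ell(X_i)\quad(i\in D),\qquad\qquad X_i\le3p_i+\sigma\quad(i\notin D). \tag{5}$$

*Proof* Fix $i$. Let $Y$ be the number of arrivals at $i$ in the next excursion, and let $\bar Y$ be its mean given the past. For an excursion from $w$ we have $\bar Y=((I-H)^{-1}w)_i$. Let $S$ be the sum of these conditional means over the excursions made so far. From the $N$th excursion on, $S=p^D(z)_i$.

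If $i\in D$, then $Y\in\{0,1\}$. So $\mathbb E\exp(\lambda Y)\le\exp((\lambda+\lambda^2)\bar Y)$ for $|\lambda|\le1$, and $\exp(\lambda X_i-(\lambda+\lambda^2)S)$ is a supermartingale. Lemma 2.2(a) with $\lambda=\pm\eta$ shows that, except with probability $2\exp(-L)$, at all times

$$(1-\eta)S-\sigma\le X_i\le(1+\eta)S+\sigma .$$

This gives the first two inequalities.

If $i\notin D$, let $\omega$ be the probability that the excursion reaches $i$, and let $\pi$ be the probability of a return to $i$. Then $1-\pi\ge1/\tau$ and $\bar Y=\omega/(1-\pi)$. For $\rho=1+1/(2\tau)$ we have $1-\pi\rho\ge(1-\pi)/2$, and therefore

$$\mathbb E\rho^Y=1+\frac{\omega(\rho-1)}{1-\pi\rho}\le\exp(\bar Y/\tau).$$

Hence $\rho^{X_i}\exp(-S/\tau)$ is a supermartingale. Since $\ln\rho\ge1/(3\tau)$, Lemma 2.2(a) gives $X_i\le3S+3\tau L\le3S+\sigma$ at all times, except with probability $\exp(-L)$. ∎

The two simulations in Method 3.1 may follow very different paths. We relate them through a deterministic vector that is used only in the analysis. Define

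$$g_i(\xi)=\begin{cases}\alpha_i\xi,&0\le\xi\le\theta_i,\\ \lfloor\ell(\xi)\rfloor,&\xi>\theta_i.\end{cases}$$

Each $g_i$ is nondecreasing, and $\lfloor\ell(\xi)\rfloor\le g_i(\xi)\le\xi$. Write $g(p)=(g_i(p_i))_i$.

The set of $p\ge0$ with $p\le r+F(g(p))$ contains $0$ and is bounded by Lemma 3.2. Its componentwise supremum $p^*$ belongs to the set, by monotonicity, and so does $r+F(g(p^*))$. Hence $p^*=r+F(g(p^*))$. Put

$$z^*=g(p^*),\qquad C^*=\{i:p_i^*>\theta_i\}.$$

For $i\in C^*$, the number $z_i^*=\lfloor\ell(p_i^*)\rfloor$ is an integer at least $\mu_i$. For $i\notin C^*$, we have $z_i^*=\alpha_ip_i^*\le\mu_i\le d_i$, so $F_i(z_i^*)=\alpha_ip_i^*a_i$. Consequently

$$p^D(z^*)=p^*\qquad\text{whenever }D\supseteq C^*. \tag{6}$$

**Lemma 3.4** *With probability at least $1-3n\exp(-L)$, Step 2 gives $C\supseteq C^*$ and $|C|\le16N/\beta$.*

*Proof* Generate Step 1 from lists prepared in advance. The $j$th entry of list $i$ is an independent draw from $F_i(j)-F_i(j-1)$, and a particle leaving $i$ follows the first unused entry.

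Suppose $d_i$ is finite. Each of the first $\mu_i$ entries of list $i$ is a loss with probability at least $\beta/d_i$. By Lemma 2.2(b), at least $\beta/16$ of them are losses, except with probability $\exp(-\beta/64)\le\exp(-L)$. If this holds for all such $i$, then $|C|\le16N/\beta$, because at most $N$ particles are lost.

For the inclusion, consider the excursion process on $C^*$ that permits a release when $z_i<\min\{X_i,z_i^*\}$. Construct it from the same initial draws and the same lists, as follows.

- The $j$th release at $i\in C^*$ uses the $j$th entry of list $i$.
- A particle arriving at $i\notin C^*$ is abandoned there with probability $1-\alpha_i$, independently of everything else. Otherwise it follows the first unused entry of list $i$. If $d_i$ entries have already been used, it follows a new draw from $a_i$ instead.

The first $d_i$ entries of list $i$ are draws from $a_i$, so this process has the law of Definition 3.2, with abandonment counted as a loss. Assume that (5) holds for it. Let $z$, $X$ and $p=p^{C^*}(z)$ be its final values. Since $z\le z^*$ on $C^*$, (6) gives $p\le p^*$.

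We claim that $z=z^*$ on $C^*$. For $i\in C^*$, either $z_i=z_i^*$ or $z_i=X_i\ge\ell(p_i)$. As $z_i^*\le\ell(p_i^*)$, in both cases $z_i^*-z_i\le p_i^*-p_i$. Subtracting the two instances of (4) gives

$$\|p^*-p\|\le\gamma\sum_{i\in C^*}(z_i^*-z_i)+\gamma\sum_{i\notin C^*}(p_i^*-p_i)\le\gamma\|p^*-p\|.$$

So $p=p^*$, and the claim follows.

For $i\notin C^*$, (5) gives $X_i\le3\theta_i+\sigma\le d_i$. Hence no new draw was needed, and the process only moved particles according to the lists.

Let Step 1 use $n_i$ entries of list $i$. Since Step 1 ends with no particles, exactly $n_i$ particles come to $i$ in it. Suppose the excursion process uses entry $n_i+1$ of some list $i$, and consider the first such moment. Until then it has used only entries that Step 1 uses. So at most $n_i$ particles have come to $i$, and all of them have left. This is a contradiction.

Thus $n_i\ge z_i=z_i^*\ge\mu_i$ for every $i\in C^*$, that is, $C^*\subseteq C$. ∎

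**Theorem 3.2** *With probability at least $1/2$, Method 3.1 returns $v\ge0$ with*

$$\|(v-r-F(v))_+\|\le\zeta,\qquad\|r+F(v)-v\|\le N/8. \tag{7}$$

*Proof* Condition on an outcome of Step 1 for which Lemma 3.4 holds. The set $C$ is then fixed, so Lemma 3.3 applies to Step 3. Assume that (5) holds. These events together have probability at least $1-5n\exp(-L)\ge3/4$.

We show by induction that $z\le z^*$ on $C$ throughout Step 3. Suppose this holds when a release at $i$ is permitted. Then $p=p^C(z)\le p^*$ by (6), and $z_i+1\le\ell(\ell(X_i))\le\ell(p_i)$ by (5). Since $z_i$ is an integer,

$$z_i+1\le g_i(p_i)\le g_i(p_i^*)=z_i^*.$$

This completes the induction. It also shows that $z_i\le p^C(z)_i$ at all times.

Now let $z$ and $p=p^C(z)$ be the final values. Let $v^\circ$ be the vector that Step 4 would return for $\hat p=p$. For $i\notin C$ we have $p_i\le p_i^*\le\theta_i$, so $v_i^\circ=\alpha_ip_i\le d_i$. Therefore (4) reads $p=r+F(v^\circ)$, and $0\le v^\circ\le p$.

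It remains to bound $p-v^\circ$. If $d_i=\infty$, then $p_i=v_i^\circ$. For the other $i\notin C$,

$$p_i-v_i^\circ=\frac{\eta+\sigma/\mu_i}{1-\eta}\,v_i^\circ\le2\eta p_i+16\sigma\,\frac{v_i^\circ}{d_i}.$$

For $i\in C$, no further release is permitted. So (5) gives $z_i+1>\ell(\ell(\ell(p_i)))\ge(1-3\eta)p_i-3\sigma$, and hence $p_i-v_i^\circ\le3\eta p_i+4\sigma$. By Lemmas 3.2 and 3.4,

$$\|p-v^\circ\|\le3\eta\tau N+16\sigma\frac{2N}\beta+4\sigma\frac{16N}\beta=0.078\,N .$$

The constant term of (4) has norm at most $\|p\|\le\tau N$, and $\|(I-H)^{-1}\|\le\tau$. So with conditional probability at least $3/4$, Step 4 gives $\|v-v^\circ\|\le\|\hat p-p\|\le\zeta/2$. The map $v\mapsto r+F(v)-v$ has Lipschitz constant at most $2$, and $\zeta\le N/32$. This proves (7) with probability at least $9/16$. ∎

We return to the equation $R(s)=0$ with $P,Q\ge0$. Let $\Phi_i(\xi)=\xi_+P_i-\xi_-Q_i$. For a current iterate $s$, put

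$$f_i(\xi)=\Phi_i(s_i+\xi)-\Phi_i(s_i),\qquad f(u)=\sum_if_i(u_i).$$

Then $R(s+u)=R(s)+f(u)-u$. Each $f_i$ is nondecreasing with Lipschitz constant at most $1$.

If $s_i<0$, let $c_i=-s_i$ be the distance to the change of sign, and put

$$d_i=\lceil c_i\rceil+\beta,\qquad\psi_i(\xi)=\xi-(d_i-c_i)\min\{\xi/d_i,1\}.$$

If $s_i\ge0$, put $d_i=\infty$ and $\psi_i(\xi)=\xi$. Finally, define

$$F_i(\xi)=\gamma f_i(\psi_i(\xi)). \tag{8}$$

This is a damped map. Indeed, for $s_i<0$ the function $\psi_i$ maps $[0,d_i]$ linearly onto $[0,c_i]$ and has slope $1$ afterwards. So $a_i=\gamma(c_i/d_i)Q_i$, with $c_i/d_i\le1-\beta/d_i$. For $s_i\ge0$ we have $a_i=\gamma P_i$.

Two symmetries will be used. Multiplying $q$ and $s$ by $\lambda>0$ multiplies $R(s)$ by $\lambda$. The *reflection* that replaces $(P,Q,q,s)$ by $(Q,P,-q,-s)$ changes the sign of $R(s)$.

**Method 3.2** Suppose $P,Q\ge0$ satisfy (2) with $\kappa\ge2$. Choose

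$$\tau=\big\lceil\min\{\kappa,(m\kappa/n)^{1/3}\}\big\rceil,\qquad T=\Big\lceil\frac{176\kappa}\tau\Big\rceil,\qquad N=\Big\lceil\frac{\beta n\tau(1+\ln\tau)}\kappa\Big\rceil,\qquad\zeta=\frac N{32T}.$$

**Step 1:** Choose $\varepsilon>0$ and set $s=0$.

**Step 2:** Stop if $\|R(s)\|\le\varepsilon\|q\|$. Otherwise reflect and scale so that $\|R(s)_-\|\le\|R(s)_+\|=N/2$.

**Step 3:** Set $r=R(s)_+$ and form $F$ by (8). Repeat Method 3.1 until its output $v$ satisfies (7). Put $w=\psi(v)$ and $u=r+f(w)$, and replace $s$ by $s+u$.

**Step 4:** If $\|R(s)_+\|>N/4$, go to Step 3. Otherwise undo the scaling and the reflection, and go to Step 2.

A *phase* is the computation between two consecutive visits to Step 2. Because (7) is checked, the following bound holds for every outcome of the random choices.

**Theorem 3.3** *In every phase of Method 3.2, Step 3 is executed at most $T$ times, always with $\|r\|\le N$. The phase multiplies $\|R(s)\|$ by at most $4/5$.*

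*Proof* Consider one execution of Step 3, and let $s'=s+u$. Then $u\ge0$ and

$$R(s')=-R(s)_-+f(u)-f(w).$$

Since $f$ is nondecreasing and nonexpansive,

$$\|R(s')_+\|\le\|(u-w)_+\|,\qquad\|R(s')_-\|\le\|R(s)_-\|+\|(w-u)_+\|.$$

We have $w\le v$ and $u\ge r+F(v)$. So (7) gives $\|(w-u)_+\|\le\|(v-u)_+\|\le\zeta$. Also $e^T(u-w)=\|r\|+\|f(w)\|-\|w\|\le\|r\|$. Hence

$$\|R(s')_+\|\le\|R(s)_+\|+\zeta,\qquad\|R(s')_-\|\le\|R(s)_-\|+\zeta. \tag{9}$$

Next, write

$$u-w=(r+F(v)-v)+(v-w)+f(w)/\tau .$$

Here $f(w)\le u$. Since $d_i\ge\beta+1$, and $d_i-c_i\le\beta+1$ when $d_i$ is finite,

$$0\le v_i-w_i\le(\beta+1)\min\{v_i/d_i,1\}\le2\beta\min\{u_i/d_i,1\}+(v_i-u_i)_+ .$$

With (7), this gives

$$\|R(s')_+\|\le\frac N8+\zeta+2\beta\sum_i\min\{u_i/d_i,1\}+\frac{\|u\|}\tau. \tag{10}$$

By (9), neither part of the residual grows by more than $N/32$ in the first $T$ executions. In particular, $\|r\|\le N$ in each of them.

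Suppose that $\|R(s')_+\|>N/4$ after each of these $T$ executions. Let $U$ be the sum of the $T$ increments $u$. The residual has norm at most $N$ at the start and at most $17N/16$ at the end. So (3) gives $\|U\|\le3\kappa N$.

Fix $i$. The term $\min\{u_i/d_i,1\}$ is zero once $s_i\ge0$. It is at most $1$ in the one execution, if any, in which $s_i$ becomes nonnegative. In every other execution $u_i<c_i$, and

$$\frac{u_i}{d_i}\le\frac{u_i}{c_i+\beta}\le\ln\frac{c_i+\beta}{c_i-u_i+\beta}.$$

These logarithms telescope to at most $\ln(1+U_i/\beta)$. As $\ln(1+\xi)\le\ln\tau+\xi/\tau$ for $\xi\ge0$, the sum of $\min\{u_i/d_i,1\}$ over the $T$ executions is at most

$$1+\ln\tau+\frac{U_i}{\beta\tau}. \tag{11}$$

Summing (10) over the executions, and using the choice of $N$, we obtain

$$\frac{TN}{16}<2\beta n(1+\ln\tau)+\frac{3\|U\|}\tau\le\frac{11\kappa N}\tau .$$

This contradicts the choice of $T$.

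So the phase ends within $T$ executions. The positive part of the residual falls by at least $N/4$ in norm, and the negative part grows by at most $N/32$. The initial norm is at most $N$, so the norm is multiplied by at most $25/32<4/5$. ∎

We can now prove the main result.

**Theorem 3.4** *Suppose $(A,B)$ is $\kappa$-dominant for a given $\kappa$ with $2\le\kappa\le n^3$, and let $0<\varepsilon\le1/2$. For every $q$, a randomized algorithm computes $x,y\ge0$ with*

$$x^Ty=0,\qquad\|By-Ax-q\|\le\varepsilon\|q\|$$

*in an expected number of operations*

$$\tilde O\Big(\big(m+(m^2n\kappa^2)^{1/3}\big)\log(1/\varepsilon)\Big).$$

*The output always satisfies these conditions. Moreover, $\|D_A(x-x^*)\|+\|D_B(y-y^*)\|\le\kappa\varepsilon\|q\|$, where $(x^*,y^*)$ is the unique solution of (1).*

*Proof* Apply Method 3.2 to the system of Lemma 3.1 with tolerance $\varepsilon/(4\kappa)$. This changes $n$ and $m$ by at most a factor $2$. Let $s$ be the first half of the result, and return $x=\phi_1s_+$ and $y=\phi_2s_-$. Lemma 3.1 gives $\|R(s)\|\le\varepsilon\|q\|$, and (3) gives the error bound. By Theorem 3.3, there are $O(\log(\kappa/\varepsilon))$ phases.

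Every draw is from $r/N$ or from a multiple of a column of the two matrices. After partial sums have been stored, a draw takes $O(\log n)$ operations. An excursion changes the permission to release at no more than two indices. So one call of Method 3.1, with the check of (7), takes $\tilde O(m+\tau N)$ expected operations. By Theorem 3.2, Step 3 needs at most two calls on average.

We have $T=O(\kappa/\tau)$, $\beta=\tilde O(\tau)$ and $N=\tilde O(1+n\tau^2/\kappa)$. The expected cost of a phase is therefore

$$\tilde O\big(T(m+\tau N)\big)=\tilde O\Big(\frac{m\kappa}\tau+n\tau^2+\kappa\Big).$$

By the choice of $\tau$, the first two terms are $O(m+(m^2n\kappa^2)^{1/3})$. The last term is at most $(m^2n\kappa^2)^{1/3}$, because $\kappa\le n^3\le m^2n$. ∎

**Corollary 1** *Under the assumptions of Theorem 3.4, the expected number of operations, divided by $\log(1/\varepsilon)$, is*

*(a) $\tilde O(m\kappa^{2/3})$ in all cases;*

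*(b) $\tilde O(m)$ if $\kappa^2\le m/n$;*

*(c) $\tilde O(n^{2-2c/3})$ if $m=O(n)$ and $\kappa\le n^{3/2-c}$ with $c>0$.*

The argument also allows several breakpoints in each variable, as in the extended HLCP [14, 20] and in financial clearing with priorities [2].

**Corollary 2** *Let $\Phi_1,\dots,\Phi_n:\mathbb R\to\mathbb R^n$ be continuous and piecewise linear, with $\Phi_i(0)=0$, given by their breakpoints and slopes. Suppose there is $t$ with $e\le t\le\kappa e$ such that every slope $b$ of every $\Phi_i$ satisfies $b\ge0$, $\|b\|\le1$ and $t^Tb\le t_i-1$. Let $\nu\ge n$ bound the total number of breakpoints, let $m\ge\nu$ bound the total number of nonzero entries in the slopes, and let $2\le\kappa\le\nu^3$ be given. Then, for $0<\varepsilon\le1/2$, a vector $s$ with $\|\sum_i\Phi_i(s_i)-q-s\|\le\varepsilon\|q\|$ can be computed in*

$$\big(m+(m^2\nu\kappa^2)^{1/3}\big)\log^{O(1)}(m)\log(1/\varepsilon)$$

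*expected operations.*

*Proof* Theorem 3.1 holds because difference quotients of $\Phi_i$ are convex combinations of its slopes. Reflection replaces $\Phi_i(\xi)$ by $-\Phi_i(-\xi)$.

In (8), let $c_i$ be the distance from $s_i$ to the next larger breakpoint of $\Phi_i$, with $d_i=\infty$ if there is none. Then $F$ is again a damped map. To draw from $F_i(j)-F_i(j-1)$, choose a uniform point of $[j-1,j]$ and draw from the slope of $F_i$ there.

For each $i$, group the executions of Step 3 according to the next breakpoint. Bound (11) holds for each group, with $U_i$ replaced by the increment of $s_i$ within the group. There are at most $\nu$ groups in total. Theorem 3.3 and the count of operations therefore hold with $\nu$ in place of $n$ in the choice of $\tau$ and $N$. ∎

**Remark 3.1** If a positive diagonal matrix $V$ is known for which $(VA,VB)$ is $\kappa$-dominant, Theorem 3.4 applies to HLCP$(VA,VB,Vq)$ under the same restriction on $\kappa$. No claim is made for arbitrary pairs of $H_+$-matrices.

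## 4 Examples

The following examples compare operation bounds. They are not numerical experiments.

**Example 1** Let the indices be the points of the grid $\{1,\dots,K\}^d$, where $d\ge2$ is fixed and $n=K^d$. Let $A$ and $B$ have positive diagonals and couple only neighbouring points, so that $m=O(n)$. Fix $0<c\le1$.

For each column $j$ of $|P|$ and of $|Q|$, let $\xi$ be the first coordinate of $j$. Suppose there are numbers $\pi_+\ge\pi_-\ge0$, with $c\le\pi_++\pi_-\le1$, such that the total weights of the column on points with first coordinate $\xi+1$, $\xi-1$ and $\xi$ are at most $\pi_+$, $\pi_-$ and $1-\pi_+-\pi_-$, respectively. These numbers may vary with the column and with the matrix. They describe diffusion with a drift whose first component is nonnegative.

Put $t_j=((K+1)^2-\xi^2)/c$. This expression is also nonnegative for $\xi=0$ and $\xi=K+1$. So for $W=|P|$ or $W=|Q|$,

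$$(W^Tt)_j\le t_j-\frac{\pi_++\pi_-+2\xi(\pi_+-\pi_-)}c\le t_j-1 .$$

The pair is therefore $\kappa$-dominant with $\kappa=(K+1)^2/c$. The bounds per digit are as follows, up to logarithmic factors.

| Dimension | Projected Jacobi | Theorem 3.4 |
|---|---|---|
| $d=2$ | $n^2$ | $n^{5/3}$ |
| $d=3$ | $n^{5/3}$ | $n^{13/9}$ |
| general $d$ | $n^{1+2/d}$ | $n^{1+4/(3d)}$ |

Both test problems of [13] belong to this class, with $d=2$ and $c=1/2$, for all $\delta_1,\delta_2\ge0$. Particular members of the class may admit faster methods.

**Example 2** Let $\kappa\ge2$ be an integer dividing $n$. Let $S$ be block diagonal, where each block has order $\kappa$, ones on its superdiagonal and zeros elsewhere. Take $A=B=I-S$. The pair is $\kappa$-dominant, with $t_j$ equal to the position of $j$ in its block. Let $q$ be $-1$ at the last index of each block and $0$ elsewhere.

Start the Gauss–Seidel type method [13, Method 3.2] at $s=0$, with any positive diagonal parameter matrices. After $k$ iterations, only the last $k$ components of each block can be nonzero. The vector $e^T(I-S)$ is supported on the first indices of the blocks. Hence, for $k<\kappa$,

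$$\|By-Ax-q\|\ge e^T\big((I-S)(y-x)-q\big)=\|q\|.$$

The method therefore needs at least $\kappa$ iterations, and order $m\kappa$ operations, before the residual decreases at all. The instance is easy in the reverse ordering. It shows only that the factor $\kappa$ in the bound for that method is attained.

## 5 Conclusion

For $\kappa$-dominant pairs with a given $2\le\kappa\le n^3$, we have reduced the cost per digit of solving the HLCP from about $m\kappa$ to $\tilde O(m+(m^2n\kappa^2)^{1/3})$ expected operations, for every sparsity pattern. The result is asymptotic. The constants are large and the method has not been implemented.

We do not know whether the exponent $2/3$ can be lowered. When $m=O(n)$ and $\kappa\ge n^{3/2}$, the bound is no better than that of pivoting, and we leave open whether subquadratic time is possible in that range.
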